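# Discrete relaxed method with global restarts for semilinear parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

We study nonconvex distributed control problems with finitely many integral state constraints, for parabolic equations with a Lipschitz nonlinearity on a polyhedron in $\mathbf R^d$. The progressively refining penalty method of Chryssoverghi, Coletsos and Kokkinis yields extremal controls when its multipliers stay bounded, or when its limit is admissible and the problem is normal. We add a restart step and remove these hypotheses: if the problem is feasible, every accumulation point is admissible and extremal. If the penalty parameter decreases slowly enough, every accumulation point is globally optimal. For convex domains, symmetric operators and Lipschitz data, a control that is admissible and optimal to within $\tau$ is obtained in $\exp(c\tau^{-d/3}|\log\tau|^c)$ operations, pointwise minimizations over the control set counting as operations. Under the Exponential Time Hypothesis the exponent $d/3$ cannot be lowered, even if only admissibility is required.

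Keywords: Optimal control, semilinear parabolic systems, relaxed controls, penalty method, global optimization, complexity

## 1. Introduction

Relaxation restores the existence of solutions in nonconvex optimal control (see Warga, 1972; Roubíček, 1997), but it leaves the nonconvexity in the state untouched. A descent method for the relaxed problem may therefore stop at a control which is not optimal, and a penalty method may stop at one which is not admissible.

Chryssoverghi, Coletsos and Kokkinis (1999), cited below as CCK, combined penalized conditional gradient steps with progressive finite element refinement. Their Theorem 5.1 states that an accumulation point is admissible and extremal if the penalty multipliers remain bounded. It also states that they do remain bounded if this point is admissible and the problem has no admissible abnormal extremal. Neither hypothesis can be secured before the computation, and Section 5 gives a feasible problem on which both fail.

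Other schemes, gradient-dependent functionals and boundary controls were treated by Chryssoverghi (2006), Chryssoverghi et al. (2006) and Kokkinis (2019). In this line of work, optimality in the limit is obtained for globally optimal discrete controls, which the descent methods do not provide in general. On the side of global methods, Houska and Chachuat (2019) give a complete search in Hilbert space, with run-time bounds under regularity conditions on the cost and the constraint set. Leyffer and Manns (2024) and Pokotylo and Manns (2026) compute lower bounds from McCormick relaxations. Lebarbé et al. (2026) prove that the occupation measure formulation of an uncontrolled semilinear parabolic equation is exact. To our knowledge, the cost of solving the problem of CCK globally has not been determined.

In this paper we insert one restart step in the method of CCK at each refinement. We keep their assumptions on the data and their discretization, with uniform time steps. The main results are the following:

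(i) if the problem is feasible, every accumulation point is admissible and extremal, with no hypothesis on multipliers or normality (Theorem 5.1);

(ii) every accumulation point is then globally optimal if the penalty parameter decreases slowly relative to the errors of the discretization and of the restart, and the first error may be ignored if some optimal control is not abnormal (Theorem 5.1);

(iii) for convex domains, symmetric operators and Lipschitz data, accuracy $\tau$ in the cost and the constraints takes $\exp(c\tau^{-d/3}|\log\tau|^c)$ operations (Corollary 5.1);

(iv) under the Exponential Time Hypothesis, no deterministic method achieves a smaller exponent on this class, even for admissibility alone (Theorem 6.1).

Several tools are borrowed. The exponential weights are those of Davies (1987). Low-rank approximation of separated blocks by repeated energy estimates is due to Bebendorf and Hackbusch (2003), and to Boullé et al. (2022) for parabolic Green's functions. Cutting along a grid and then using dynamic programming comes from Hochbaum and Maass (1985), Baker (1994) and Arora (1998). The combinatorial part of the lower bound follows Marx (2007); for higher dimensions see de Berg et al. (2020) and Cáceres et al. (2026). What produces the exponent $d/3$ is that each scale of the solution operator is cut on its own grid.

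## 2. The continuous optimal control problem

Let $\Omega$ be a Lipschitz polyhedron. After scaling, $\Omega\subset(0,1)^d$, $I=(0,1)$ and $Q=\Omega\times I$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $V=H^1_0(\Omega)$. Let
$$a(y,v)=\sum_{i,j}\int_\Omega a_{ij}\,\partial_jy\,\partial_iv\,dx,$$
where the $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic.

Let $U\subset\mathbf R^{d'}$ be compact. The set $R$ of relaxed controls consists of the measurable maps from $Q$ to the probability measures on $U$. It is convex, and compact and metrizable in the weak star topology. A measure in place of the argument $u$ means integration with respect to that measure. The state $y=y_r$ and the functionals are defined by
$$\langle y',v\rangle+a(y,v)=(f(\cdot,t,y,r),v)\quad(v\in V),\qquad y(0)=y^0\in V,\tag{1}$$
$$J_m(r)=\int_Qg_m(x,t,y,r)\,dx\,dt,\qquad 0\le m\le q.$$
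Throughout, $f,g_m,f'_y,g'_{my}$ are continuous on $\overline Q\times\mathbf R\times U$ and
$$|f|+|g'_{my}|\le c(1+|y|),\qquad |f'_y|\le c,\qquad |g_m|\le c(1+y^2).\tag{2}$$

Put $J=(J_0,\dots,J_q)$, $J_c=(J_1,\dots,J_q)$ and
$$\mathcal K=\{0\}^p\times(-\infty,0]^{q-p},\qquad \nu(r)=\operatorname{dist}(J_c(r),\mathcal K).$$
A control is *admissible* if $\nu(r)=0$. The problem is to minimize $J_0$ over the admissible controls, and it is *feasible* if one exists.

By Lemmas 2.1 and 2.2 of CCK, $J$ is continuous, and its directional derivative $DJ(r,r'-r)$ is linear in $r'-r$ and continuous on $R\times R$. A feasible problem thus has an optimal control, whose cost we call $J^*$.

An admissible $r$ is *extremal* if there is $(\lambda_0,\dots,\lambda_q)\ne0$, with $\lambda_0\ge0$, with $\lambda_m\ge0$ and $\lambda_mJ_m(r)=0$ for $m>p$, and with
$$\sum_{m=0}^q\lambda_mDJ_m(r,r'-r)\ge0\quad\text{for all }r'\in R.\tag{3}$$
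Inequality (3) is equivalent to the pointwise Pontryagin principle. The control is *abnormal* if one can take $\lambda_0=0$.

## 3. Discretizations

We use nested, regular, quasi-uniform triangulations $\{S_i\}_{i=1}^{M}$ of size $h=h_n\to0$, and nested uniform time grids $t_j=j\Delta t$, with $\Delta t=1/N\to0$. Let $V^n\subset V$ be the continuous piecewise affine functions. Let $R^n\subset R$ be the controls that are constant on each block $Q_{ij}=S_i\times[t_j,t_{j+1})$. The quadrature rule
$$[\phi]=\sum_i|S_i|\sum_{s=1}^L\varpi_s\,\phi(x_i^s),\qquad x_i^s\in S_i,\quad\varpi_s>0,\quad\sum_s\varpi_s=1,$$
has a bounded number $L$ of nodes per simplex.

For $r\in R^n$, the discrete state starts from the projection $y_0^n$ of $y^0$ onto $V^n$ in $V$. It solves
$$(y_{j+1}-y_j,v)+\Delta t\,a(y_{j+1},v)=\Delta t\,[\phi_jv]\qquad(v\in V^n)\tag{4}$$
with $\phi_j=f(t_j,y_j,r_j)$. We set
$$J^n_m(r)=\Delta t\sum_{j<N}[g_m(t_j,y_j,r_j)],\qquad \nu^n(r)=\operatorname{dist}(J^n_c(r),\mathcal K).$$
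Constants $c$ depend only on $\Omega$, $q$, $L$, $\|y^0\|_1$, the bounds in (2), the bounds on $a$ and the regularity of the meshes.

We recall the following results from Sections 3 and 4 of CCK.

**LEMMA 3.1** *The map $J^n$ is continuous on the compact set $R^n$. Its derivative $DJ^n(r,r'-r)$ exists, is linear in $r'-r$ and is continuous on $R^n\times R^n$. Every element of $R$ is a limit of controls $r^n\in R^n$. If $r^n\to r$ and $r'^n\to r'$ with $r^n,r'^n\in R^n$, then $J^n(r^n)\to J(r)$ and $DJ^n(r^n,r'^n-r^n)\to DJ(r,r'-r)$.*

By compactness of $R$, it follows that the discretization error
$$e_n=\max\Big\{\max_{r\in R^n}|J^n(r)-J(r)|,\ \max_{r\in R}\min_{r'\in R^n}|J^n(r')-J(r)|\Big\}$$
tends to zero.

We call the problem *regular* if $\Omega$ is convex, the $a_{ij}$ are symmetric and Lipschitz, and $f,g_m$ are Lipschitz in $(x,t,y)$ uniformly in $u$. For regular problems, constants may also depend on these Lipschitz constants.

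**LEMMA 3.2** *Let the problem be regular and $\Delta t\le h^2$. If $r'\in R^n$ is the blockwise average of $r\in R$, then $|J^n(r')-J(r)|\le ch$. In particular $e_n\le ch$.*

Proof: By $H^2$ regularity (Grisvard, 1985), $y=y_r$ is bounded in $H^1(I,L^2)\cap L^2(I,H^2)\cap C(\overline I,V)$. Let $y_j$ be the discrete state of $r'$, let $\Pi$ be the $L^2$ projection onto $V^n$, and put $\theta_j=\Pi y(t_j)-y_j$. Then $\|\theta_0\|\le ch$ and
$$(\theta_{j+1}-\theta_j,v)+\Delta t\,a(\theta_{j+1},v)=\int_{t_j}^{t_{j+1}}a(\Pi y(t_{j+1})-y,v)\,dt+E_j(v),$$
$$E_j(v)=\int_{t_j}^{t_{j+1}}(f(y,r),v)\,dt-\Delta t\,[f(t_j,y_j,r_j')v].$$
The inverse inequality and the approximation properties of $\Pi$ give
$$\sum_j\int_{t_j}^{t_{j+1}}\|\Pi y(t_{j+1})-y\|_1^2\,dt\le c\,h^{-2}\Delta t^2+ch^2\le ch^2.$$

In both terms of $E_j$, replace on $Q_{ij}$ the point $(x,t)$ by the barycentre of $S_i$ and $t_j$. Replace also the state by the mean of $y(t_j)$ on $S_i$, and $v$ by its mean on $S_i$. The two terms then coincide, by the definition of $r'$. Since $\|y(t)-y(t_j)\|\le c\Delta t^{1/2}$, Poincaré's inequality bounds the cost of these replacements:
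$$|E_j(v)|\le c\Delta t\,(h+\|\theta_j\|)\|v\|_1.$$
Taking $v=\theta_{j+1}$ and using Gronwall's inequality, we get $\|\theta_j\|\le ch$. The same replacements in $g_m$ finish the proof. ■

Regularity is not needed again until Corollary 5.1.

Let $X$ be the set of nodes $(x_i^s,t_j)$, $j<N$, counted separately for each block and given the weights $\Delta t|S_i|\varpi_s$. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_X$ refer to $L^2(X)$. A sequence $y=(y_j)$ in $V^n$ defines a function on $X$, and we put
$$\|y\|_E^2=\max_j\|y_j\|^2+\Delta t\sum_j\|\nabla y_j\|^2.$$
For affine $v$ we have $|S_i|\max_{S_i}v^2\le c\int_{S_i}v^2$. Sums of $y^2$ over nodes are therefore bounded by the corresponding integrals.

Let $\mathcal S\phi$ be the solution of (4) with $y_0=0$, and let $y^\circ$ be the solution with $\phi=0$, $y_0=y^n_0$. The discrete problem then reads
$$y=y^\circ+\mathcal Sf(y,r),\qquad J_m^n(r)=\langle g_m(y,r),1\rangle .$$
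Summation by parts gives $(\mathcal S^*\psi)_j=z_{j+1}$, where $z_N=0$ and $(z_j-z_{j+1},v)+\Delta t\,a(v,z_j)=\Delta t[\psi_jv]$. The usual energy and Gronwall argument shows that discrete states satisfy $\|y\|_E\le c$. It also shows that, for any function $\beta$ on $X$ with $|\beta|\le c$,
$$\|(1-\mathcal S\beta)^{-1}\mathcal S\phi\|_E+\|(1-\mathcal S^*\beta)^{-1}\mathcal S^*\phi\|_E\le c\|\phi\|_X.\tag{5}$$

**LEMMA 3.3** *(Weighted stability) There is $c_0>0$ with the following property. Let $\omega=e^{\mu|x-x_0|}$, with $\mu\ge1$, $\mu h\le c_0$ and $\mu^2\Delta t\le c_0$. If (4) holds for $j_0\le j<j_1$ and $\mu^2(t_{j_1}-t_{j_0})\le40$, then*
$$\max_{j_0\le j\le j_1}\|\omega y_j\|^2+\Delta t\sum_{j_0<j\le j_1}\|\omega\nabla y_j\|^2\le c\|\omega y_{j_0}\|^2+c\Delta t\sum_{j_0\le j<j_1}[\omega^2\phi_j^2].$$

Proof: Let $W:V^n\to V^n$ multiply the values at the vertices by $\omega$. Let $\omega_i$ be a value of $\omega$ on $S_i$. On $S_i$ we have $W^{\pm1}v=\omega_i^{\pm1}(v+v_\pm)$, where $v_\pm$ is affine and, in $L^2(S_i)$,
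$$\|v_\pm\|\le c\mu h\|v\|,\qquad\|\nabla v_\pm\|\le c\mu\|v\|.$$
Put $Y_j=Wy_j$, $Y=Y_{j+1}$, $D=(Y_{j+1}-Y_j)/\Delta t$ and $F=[\omega^2\phi_j^2]^{1/2}$. Testing (4) with $Wv$, the factors $\omega_i$ cancel on the left, and
$$|(D,v)+a(Y,v)|\le c\big(\mu h\|D\|+\mu\|\nabla Y\|+\mu^2\|Y\|+F\big)\|v\|+c\mu\|Y\|\|\nabla v\|.$$
For $v=D$ and small $c_0$, the inverse inequality gives $h\|D\|\le c(\|\nabla Y\|+\mu\|Y\|+hF)$. Inserting this bound and taking $v=Y$, we obtain
$$\|Y_{j+1}\|^2-\|Y_j\|^2+c^{-1}\Delta t\|\nabla Y_{j+1}\|^2\le c\Delta t\,(\mu^2\|Y_{j+1}\|^2+F^2).$$
The norms $\|\omega y_j\|$ and $\|Y_j\|$ are equivalent, and $\|\omega\nabla y_j\|\le c(\|\nabla Y_j\|+\mu\|Y_j\|)$. The result follows from Gronwall's inequality. ■

## 4. Approximation of the attainable values

We now construct a finite net of the set $J^n(R^n)\subset\mathbf R^{q+1}$. Let $k\ge k_0$ be an integer, where $k_0$ is a sufficiently large constant. In this section we suppose that
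$$h\le4^{-k},\qquad\Delta t\le16^{-k},\tag{6}$$
and we put $\eta=k^{d+2}4^{-k}$ and $\Lambda=(2d+4)k$.

For $0\le\ell\le k$, divide $[0,1)^{d+1}$ into half-open *cells of level $\ell$*, with side $\delta=2^{-\ell}$ in space and $\delta^2$ in time. Attach each block $Q_{ij}$, with all its nodes, to the point formed by the barycentre of $S_i$ and $t_j$. For $B\subset[0,1)^{d+1}$, let $\chi_B$ be the indicator of the nodes attached to points of $B$.

A *pair of level $\ell\ge1$* consists of cells $C,C'$ of that level such that the time index of $C'$ exceeds that of $C$ by at least 2, while the time indices of their parent cells differ by at most 1. The first difference is then at most 7. There are at most $c2^{(2d+2)k}$ pairs in all. Since $\mathcal S$ is causal,
$$\mathcal S=\mathcal S_0+\sum_{\text{pairs}}\chi_{C'}\mathcal S\chi_C,\tag{7}$$
where $\mathcal S_0$ is the part of $\mathcal S$ that connects equal or consecutive time slabs of level $k$.

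**LEMMA 4.1** *We have $\|\mathcal S_0\|\le c4^{-k}$. For a pair of level $\ell$, the operator $\chi_{C'}\mathcal S\chi_C$ on $L^2(X)$*

*a) has norm at most $c4^{-\ell}$;*

*b) has norm at most $ce^{-\Lambda}$ if the space indices of $C$ and $C'$ differ by more than $\Lambda$ in some direction;*

*c) lies within $c2^{-\Lambda}$ of an operator of rank at most $c\Lambda^{1+3d/2}$.*

Proof: By (4), $\|y_{j+1}\|\le\|y_j\|+c\Delta t[\phi_j^2]^{1/2}$. Hence the part of $\mathcal S$ between two time slabs of length $\delta^2$ has norm at most $c\delta^2$. This gives the first claim and a).

Let $x_0$ be the centre of the spatial cube of $C$. Lemma 3.3 with $\mu=1/\delta$ gives b).

For c), write $\|v\|_{(\mu)}=\|e^{\mu|x-x_0|}v\|$ and $\mu_i=(2-i/\Lambda)/\delta$. By (6), the time gap between $C$ and $C'$ contains grid times $t_{j_0}<\dots<t_{j_\Lambda}$ that are at least $\delta^2/(4\Lambda)$ apart. Let
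$$P_i:(V^n,\|\cdot\|_{(\mu_i)})\to(V^n,\|\cdot\|_{(\mu_{i+1})})$$
be the evolution from $t_{j_i}$ to $t_{j_{i+1}}$ under (4) with $\phi=0$. By Lemma 3.3, our operator is $P_{\Lambda-1}\cdots P_0$ composed on each side with an operator of norm at most $c$.

It suffices to show that each $P_i$ has at most $c\Lambda^{3d/2}$ singular values above $1/2$. Indeed, $P_i$ is then the sum of an operator of that rank and one of norm at most $1/2$, and c) follows by multiplication.

Let $Z$ be spanned by the corresponding right singular vectors, and put $\mu=\mu_i$, $\mu'=\mu_{i+1}$. For $v\in Z$, let $v_j$, $j_i<j\le j_{i+1}$, be its evolution. Lemma 3.3 gives
$$\|v\|_{(\mu)}\le2\|P_iv\|_{(\mu')}\le c\|v_j\|_{(\mu')}\quad\text{for each such }j.\tag{8}$$
Sum the gradient estimate of that lemma over an orthonormal basis of $Z$. For some $j$, the quadratic form $v\mapsto\|\nabla v_j\|_{(\mu)}^2$ then has trace at most $c\Lambda\delta^{-2}\dim Z$ on $Z$. Hence
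$$\|\nabla v_j\|^2_{(\mu)}\le c\Lambda\delta^{-2}\|v\|_{(\mu)}^2$$
on a subspace $Z'$ with $\dim Z'\ge\frac12\dim Z$.

For $\kappa\ge1$, cover the ball $|x-x_0|\le\kappa\Lambda\delta$ by at most $c(\kappa^2\Lambda^{3/2})^d$ disjoint cubes of side $\delta/(\kappa\sqrt\Lambda)$. Suppose that $\dim Z'$ exceeds their number. Then for some nonzero $v\in Z'$ the function $v_j$, extended by zero, has mean zero on every cube. The weights vary by a bounded factor on a cube, so Poincaré's inequality yields
$$\|v_j\|^2_{(\mu')}\le\frac{c\delta^2}{\kappa^2\Lambda}\|\nabla v_j\|_{(\mu)}^2+e^{-2\kappa}\|v_j\|^2_{(\mu)}\le c(\kappa^{-2}+e^{-2\kappa})\|v\|_{(\mu)}^2 .$$
This contradicts (8) when $\kappa$ is a large enough constant. ■

Group the cells of level $\ell$ into *tiles* of $K_\ell=4^{k-\ell}$ cells in each of the $d+1$ directions, truncated to the unit cube. A tile of level $\ell$ has side $\min(1,4^k8^{-\ell})$ in space and $\min(1,4^k16^{-\ell})$ in time. The tiles thus form a tree in which each tile has at most $2^{3d+4}$ children. Its root is the unit cube, and its *leaves* are the cells of level $k$.

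A pair is *near* if it is not of the type in Lemma 4.1 b). It is *kept* if it is near and both its cells lie in one tile of their level. In (7), retain only the kept pairs, and truncate their singular value decompositions at the rank given in c). The result is
$$\widetilde{\mathcal S}\phi=\sum_{\alpha\in\mathcal A}\langle\phi,\pi_\alpha\rangle\psi_\alpha,\qquad\|\pi_\alpha\|_X\le1,\quad\|\psi_\alpha\|_X\le c,$$
where $\pi_\alpha$ and $\psi_\alpha$ are supported on the cells $C_\alpha$ and $C'_\alpha$ of a kept pair.

**LEMMA 4.2** *There is a function $w>0$ on $X$, with $\overline w:=\max w\le ck^d2^{-k}$, such that for all functions $\phi,\psi$ on $X$ and all sequences $y$ in $V^n$,*
$$|\langle(\mathcal S-\widetilde{\mathcal S})\phi,\psi\rangle|\le\|\sqrt w\phi\|_X\|\sqrt w\psi\|_X,\qquad\|\sqrt w\|_X^2\le c\eta,\qquad\|\sqrt wy\|_X^2\le c\eta\|y\|_E^2.$$

Proof: By Lemma 4.1 and the choice of $\Lambda$, the operator $\mathcal S_0$, the pairs that are not near and the truncation errors have total norm at most $c4^{-k}$.

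Let $Z_\ell$ be the union of the cells of the near pairs of level $\ell$ that are not kept. A cell belongs to at most $c\Lambda^d$ near pairs. By Lemma 4.1 a), these pairs contribute at most
$$c\Lambda^d4^{-\ell}\|\chi_{Z_\ell}\phi\|_X\|\chi_{Z_\ell}\psi\|_X.$$
By the Cauchy–Schwarz inequality, the first estimate holds with
$$w=c\Lambda^d\Big(4^{-k}+\sum_{\ell=1}^k4^{-\ell}\chi_{Z_\ell}\Big).$$
If $Z_\ell\neq\emptyset$, level $\ell$ has more than one tile, which forces $4^{-\ell}<2^{-k}$. This bounds $\overline w$.

The blocks attached to $Z_\ell$ lie in slabs around the hyperplanes that separate tiles of level $\ell$. In each space direction there are at most $1/(K_\ell\delta)$ slabs, of width $c\Lambda\delta$. In time there are at most $1/(K_\ell\delta^2)$, of width $c\Lambda\delta^2$. The total width in each direction is thus at most $c\Lambda/K_\ell$.

For $v\in V$, the integral of $v^2$ over any hyperplane $x_i=\text{const}$ is at most $\|\nabla v\|^2$. Using this for the space slabs, and $\max_j\|y_j\|$ for the time slabs, we get
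$$\|\chi_{Z_\ell}\|_X^2\le c\Lambda/K_\ell,\qquad\|\chi_{Z_\ell}y\|_X^2\le c(\Lambda/K_\ell)\|y\|_E^2.$$
Since $4^{-\ell}/K_\ell=4^{-k}$, summation over $\ell$ gives the last two estimates. ■

**LEMMA 4.3** *(Stability of functionals) Let $r\in R^n$, and let the function $\tilde y$ on $X$ satisfy*
$$\|\tilde y-y^\circ-\widetilde{\mathcal S}f(\tilde y,r)\|_X\le\eta.$$
*Then $\|\tilde y\|_X\le c$ and $|\langle g_m(\tilde y,r),1\rangle-J_m^n(r)|\le c\eta$ for all $m$.*

Proof: Let $y$ be the discrete state of $r$. Put $\phi=f(\tilde y,r)$, $\hat y=y^\circ+\mathcal S\phi$, $\rho=\tilde y-\hat y$ and $F=\|\sqrt w\phi\|_X$. By the hypothesis and Lemma 4.2, for every $\zeta$,
$$|\langle\rho,\zeta\rangle|\le\eta\|\zeta\|_X+F\|\sqrt w\zeta\|_X.\tag{9}$$
In particular $\|\rho\|_X\le\eta+\overline w^{1/2}F$.

Write $\phi-f(y,r)=\beta(\tilde y-y)$ with $|\beta|\le c$. Then
$$(1-\mathcal S\beta)(\tilde y-y)=\rho,\qquad(1-\mathcal S\beta)(\hat y-y)=\mathcal S\beta\rho.\tag{10}$$
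By (5), $\|\hat y\|_E\le c+c\|\rho\|_X$. Since $|\phi|\le c(1+|\hat y|+|\rho|)$, Lemma 4.2 gives
$$F\le c\eta^{1/2}+c(\eta^{1/2}+\overline w^{1/2})(\eta+\overline w^{1/2}F).$$
For $k\ge k_0$ the term in $F$ on the right can be absorbed. Hence $F+\|\rho\|_X\le c\eta^{1/2}$ and $\|\hat y\|_E+\|\tilde y\|_X\le c$.

Next write $g_m(\tilde y,r)-g_m(y,r)=\psi(\tilde y-y)$, with $|\psi|\le c(1+|y|+|\hat y|+|\rho|)$. Let $z=(1-\mathcal S^*\beta)^{-1}\mathcal S^*\psi$ and $\zeta=\psi+\beta z$. Then $z=\mathcal S^*\zeta$, so (10) gives
$$\langle\psi,\tilde y-y\rangle=\langle\zeta,\rho\rangle.$$
By (5), $\|z\|_E\le c$. Therefore $\|\zeta\|_X\le c$, and $\|\sqrt w\zeta\|_X\le c\eta^{1/2}$ by Lemma 4.2. The result follows from (9). ■

An *operation* is an arithmetic operation, an evaluation of the data, or a minimization over $u\in U$ of a linear combination of the values of $f$ and the $g_m$ at the nodes of one block. The last is the Hamiltonian minimization of CCK, with arbitrary coefficients.

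**THEOREM 4.1** *There is a constant $c_*$ such that, for $k\ge k_0$ and under (6), one can compute a finite list $\mathcal L\subset R^n$ of controls with finitely many atoms satisfying*
$$\max_{r\in R^n}\min_{r'\in\mathcal L}|J^n(r)-J^n(r')|\le c_*k^{d+2}4^{-k}.$$
*The computation takes at most $(MN)^c\exp(ck^{4d+4}4^{kd/3})$ operations.*

Proof: The singular value decompositions are needed only to accuracy $2^{-\Lambda}$, so $\widetilde{\mathcal S}$ is obtained in $(MN)^c$ operations.

Put $P=2^{(2d+3)k}$. For $k\ge k_0$, $P$ exceeds both $|\mathcal A|+q+1$ and the number of leaves, and $\sqrt P$ exceeds the constant factors below. Let $\Gamma=P^{-7}\mathbf Z\cap[-P,P]$. We write
$$D_\alpha=C_\alpha\cup C'_\alpha,\qquad y_\xi=y^\circ+\sum_\alpha\xi_\alpha\psi_\alpha.$$

*Leaves.* For a leaf $b$, let $\mathcal A(b)=\{\alpha:b\subset D_\alpha\}$. A *record* at $b$ is a choice of numbers in $\Gamma$: $\xi_\alpha$ and $s_{\alpha b}$ for $\alpha\in\mathcal A(b)$, and $\gamma_{mb}$ for $0\le m\le q$. It determines $y_\xi$ on $b$, and hence the map
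$$F_b(r)=\Big(\big(\langle\chi_bf(y_\xi,r),\pi_\alpha\rangle\big)_{\alpha\in\mathcal A(b)},\ \big(\langle\chi_bg_m(y_\xi,r),1\rangle\big)_{m}\Big).$$
This map is affine in $r$ and involves only the blocks attached to $b$. Its range has diameter at most $P^c$.

Apply the conditional gradient method to the convex function $|F_b(r)-(s,\gamma)|^2$. After $i$ steps its value exceeds the minimum by at most $4\operatorname{diam}^2/(i+2)$ (Jaggi, 2013, Theorem 1). Each step needs one minimization over $U$ per block, and $P^c$ steps make the excess at most $P^{-8}$.

We *accept* the record, and store the computed control, if the distance found is at most $2P^{-4}$. Every record whose true distance is at most $P^{-4}$ is accepted.

*Families.* A *family* on a tile $B$ consists of one accepted record for each leaf in $B$, subject to two conditions:

- all records involving the same $\alpha$ have the same $\xi_\alpha$;
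- $\xi_\alpha=\sum_bs_{\alpha b}$ whenever $D_\alpha\subset B$.

Take a family on the root. Let $r'$ be assembled from its stored controls, and put $\gamma=(\sum_b\gamma_{mb})_m$. Then
$$\|y_\xi-y^\circ-\widetilde{\mathcal S}f(y_\xi,r')\|_X\le cP^{-2}\le\eta,\qquad|\gamma_m-\langle g_m(y_\xi,r'),1\rangle|\le2P^{-3}.$$
By Lemma 4.3,
$$|J^n(r')-\gamma|\le c\eta.\tag{11}$$

Conversely, let $r\in R^n$. Each $C'_\alpha$ is later than $C_\alpha$, so the equation $\tilde y=y^\circ+\widetilde{\mathcal S}f(\tilde y,r)$ can be solved forward in time. Lemma 4.3 applies to its solution. Round $\langle\chi_bf(\tilde y,r),\pi_\alpha\rangle$ and $\langle\chi_bg_m(\tilde y,r),1\rangle$ to $s_{\alpha b},\gamma_{mb}\in\Gamma$, and set $\xi_\alpha=\sum_bs_{\alpha b}$.

Each $\xi_\alpha$ is within $P^{-6}$ of $\langle f(\tilde y,r),\pi_\alpha\rangle$. Hence $\xi_\alpha\in\Gamma$ and $\|y_\xi-\tilde y\|_X\le cP^{-5}$. By (2),
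$$|F_b(r)-(s,\gamma)|\le cP^{-9/2}\le P^{-4}$$
at every leaf. All these records are therefore accepted. They form a family on the root whose $\gamma$ is within $c\eta$ of $J^n(r)$.

In view of (11), it suffices to put in $\mathcal L$ the control of one family for each value of $\gamma$ that occurs.

*Dynamic programming.* Call $\alpha$ *open* for a tile $B$ if $D_\alpha$ meets $B$ but is not contained in it. The *signature* of a family on $B$ consists of the sums $\sum_{b\subset B}\gamma_{mb}$, together with $\xi_\alpha$ and $\sum_{b\subset B}s_{\alpha b}$ for the open $\alpha$.

If $D_\alpha$ is contained in no child of $B$, then $\alpha$ is open for every child that it meets. So the signatures of families on the children decide whether their union is a family on $B$, and they determine its signature. We can therefore go up the tree, keeping one family for each signature. If no tile has more than $W$ open indices, the total cost is at most $MN\cdot P^{c(W+1)}$.

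*The number of open indices.* Let $B$ have level $\ell$. A kept pair of level at least $\ell$ lies inside $B$ or outside it. An open $\alpha$ thus has level $\ell'<\ell$. Moreover, $C_\alpha$ lies within $c\Lambda$ cells of level $\ell'$ from a face of $B$ that is not on the boundary of the unit cube.

Measured in cells of level $\ell$, all $d$ sides of such a face are at most $\min(2^\ell,K_\ell)$. This is clear for a face $t=\text{const}$. A face $x_i=\text{const}$ can occur only if $K_\ell<2^\ell$, and its sides are at most $K_\ell$. Now
$$\min(2^\ell,4^{k-\ell})\le(2^\ell)^{2/3}(4^{k-\ell})^{1/3}=4^{k/3}.$$
Each coarser level thus offers at most $c\Lambda^{d+1}4^{kd/3}$ cells $C_\alpha$. Each cell lies in at most $c\Lambda^d$ kept pairs, and each pair carries at most $c\Lambda^{1+3d/2}$ indices. Hence $W\le ck^{3+7d/2}4^{kd/3}$. Since $\log P\le ck$, the bound on the cost follows. ■

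## 5. Discrete relaxed method with restarts

Let $\varepsilon_n>0$, $\delta_n>0$ and $\tau_n\ge0$ tend to zero. Discarding the first few meshes if necessary, choose integers $k_n\ge k_0$ that tend to infinity and satisfy (6). Put $\eta_n=c_*k_n^{d+2}4^{-k_n}$ and
$$\Phi^n(r)=J_0^n(r)+\frac{1}{2\varepsilon_n}\big(\nu^n(r)-\tau_n\big)_+^2 .$$
For $\tau_n=0$ this is the penalized functional of CCK, with a common penalty parameter. The penalty is a multiple of the squared distance from $J_c^n(r)$ to a convex set, so it is a $C^1$ function of $J_c^n(r)$.

**Algorithm**

Step 1. Choose a classical control $r^0\in R^1$ and set $n=1$.

Step 2 (restart). Compute the list $\mathcal L^n$ of Theorem 4.1 with $k=k_n$. Let $\hat r^n$ minimize $\Phi^n$ on $\mathcal L^n\cup\{r^{n-1}\}$, and set $r=\hat r^n$.

Step 3. Compute $D=\min_{r'\in R^n}D\Phi^n(r,r'-r)$ and a minimizer $\overline r$.

Step 4. If $|D|\le\delta_n$, set $r^n=r$, increase $n$ by one and return to Step 2.

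Step 5. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\Phi^n(r+\alpha(\overline r-r))\le\Phi^n(r)+\alpha D/2$. Replace $r$ by $r+\alpha(\overline r-r)$ and return to Step 3.

Steps 3 to 5 are essentially the method of CCK, and they do not suffice by themselves. Take $y_t-\Delta y=u$, $y^0=0$, $U=\{-1,0,1\}$, $J_0=0$ and the constraint $\int_Q(\kappa-y^2)\le0$. This problem is feasible for small $\kappa>0$. At $u=0$ all directional derivatives vanish on every mesh, so a descent started there never leaves this inadmissible control.

**THEOREM 5.1** *The algorithm generates an infinite sequence $\{r^n\}$. Let $r\in R$ be any of its accumulation points. Then $r$ minimizes $\nu$ on $R$. If the problem is feasible, the following statements hold.*

*i) The control $r$ is admissible and extremal.*

*ii) If $(\eta_n+e_n-\tau_n)_+^2/\varepsilon_n\to0$, then $r$ is optimal.*

*iii) If some optimal control is not abnormal and $(\eta_n-\tau_n)_+^2/\varepsilon_n\to0$, then $r$ is optimal.*

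*iv) For every $n$ such that $\tau_n\ge\eta_n+e_n$ and $\varepsilon_n\le\tau_n^2$, we have*
$$J_0(r^n)\le J^*+2\tau_n,\qquad\nu(r^n)\le c\tau_n,$$
*and the same estimates hold for $\hat r^n$.*

Proof: Fix $n$. By Lemma 3.1, the derivative of $\Phi^n$ along a segment is uniformly continuous in the endpoints and in the position on the segment. Hence the steps $\alpha$ are bounded below while $|D|>\delta_n$. Each step then lowers the bounded functional $\Phi^n$ by a fixed amount, so the test in Step 4 is eventually passed.

Let $r'\in R$. Some element of $\mathcal L^n$ has its value of $J^n$ within $\eta_n+e_n$ of $J(r')$. Therefore
$$\Phi^n(r^n)\le\Phi^n(\hat r^n)\le J_0(r')+\eta_n+e_n+\frac{(\nu(r')+\eta_n+e_n-\tau_n)_+^2}{2\varepsilon_n}.\tag{12}$$
We now work along a subsequence for which $r^n\to r$. Multiply (12) by $2\varepsilon_n$ and use $|J_0^n|\le c$. In the limit we get $\nu(r)\le\nu(r')$.

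i) It follows that $r$ is admissible. Let $\lambda^n\in\mathbf R^q$ be the gradient of the penalty at $J_c^n(r^n)$. It is a nonnegative multiple of the vector with components $J^n_m(r^n)$ for $m\le p$ and $J_m^n(r^n)_+$ for $m>p$. Take $r'^n\in R^n$ with $r'^n\to r'$. Step 4 gives
$$DJ_0^n(r^n,r'^n-r^n)+\sum_{m\ge1}\lambda^n_mDJ_m^n(r^n,r'^n-r^n)\ge-\delta_n.$$
Divide by $|(1,\lambda^n)|$, and pass to a subsequence along which the normalized multipliers converge. Lemma 3.1 yields (3), with a unit multiplier of the required signs. If $m>p$ and $J_m(r)<0$, then $\lambda^n_m=0$ for large $n$, so $\lambda_m=0$.

ii) Take $r'$ optimal in (12). Then $J_0(r)\le\limsup\Phi^n(r^n)\le J^*$.

iii) Let $r^*$ be optimal and not abnormal. The convex set
$$\{J_c(r^*)+DJ_c(r^*,r'-r^*)-\kappa:\ r'\in R,\ \kappa\in\mathcal K\}$$
contains $0$. It contains $0$ in its interior, since the normal of a supporting hyperplane would be an abnormal multiplier. It thus contains a simplex $\Sigma$ with $0$ in its interior. Let the vertices of $\Sigma$ come from $(r_i,\kappa_i)$, $0\le i\le q$.

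For $\sigma\in\Sigma$ with barycentric coordinates $\sigma_i$, and for $0<s<1$, put
$$r_{s,\sigma}=(1-s)r^*+s\sum_i\sigma_ir_i,\qquad\kappa_{s,\sigma}=(1-s)J_c(r^*)+s\sum_i\sigma_i\kappa_i\in\mathcal K.$$
By continuity of $DJ$, uniformly in $\sigma$,
$$J_c(r_{s,\sigma})-\kappa_{s,\sigma}=s\sigma+o(s),\qquad J_0(r_{s,\sigma})=J^*+O(s).$$

Define $r^n_{s,\sigma}\in R^n$ by replacing $r^*$ and the $r_i$ with discrete controls converging to them. By Lemma 3.1, $J^n(r^n_{s,\sigma})\to J(r_{s,\sigma})$ uniformly in $\sigma$. For small fixed $s$ and large $n$, the continuous map
$$\sigma\mapsto\sigma-s^{-1}\big(J^n_c(r^n_{s,\sigma})-\kappa_{s,\sigma}\big)$$
therefore sends $\Sigma$ into itself. At a Brouwer fixed point we have $\nu^n(r^n_{s,\sigma})=0$. Applying Theorem 4.1 to this control, we obtain
$$\Phi^n(r^n)\le J^*+O(s)+o(1)+(\eta_n-\tau_n)_+^2/(2\varepsilon_n).$$
Letting $n\to\infty$ and then $s\to0$ gives $J_0(r)\le J^*$.

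iv) For optimal $r'$, the right side of (12) is at most $J^*+\tau_n$. Both controls thus satisfy $J^n_0\le J^*+\tau_n$ and $\nu^n\le\tau_n+c\sqrt{\varepsilon_n}$. Passing from $J^n$ to $J$ costs at most $e_n\le\tau_n$. ■

**COROLLARY 5.1** *Let the problem be feasible and regular, and let $0<\tau<1/2$. A control $r$ with $J_0(r)\le J^*+\tau$ and $\nu(r)\le\tau$ can be computed in $\exp(c\tau^{-d/3}|\log\tau|^c)$ operations.*

Proof: Let $k\ge k_0$ be the least integer for which $k^{d+2}4^{-k}$ is below a sufficiently small constant multiple of $\tau$. Take a mesh with $h\le 4^{-k}$ and $\Delta t\le h^2$, both bounds being attained up to constant factors. By Lemma 3.2, part iv) of Theorem 5.1 applies with $\tau_n=c\eta_n$ and $\varepsilon_n=\tau_n^2$. One execution of Step 2 gives the control. Since $MN\le c\tau^{-c}$ and $4^k\le c\tau^{-1}|\log\tau|^{d+2}$, the cost follows from Theorem 4.1. ■

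**Implementation of the algorithm**

On each block, a control enters the state equation and the functionals through $L+q+1$ numbers. By Carathéodory's theorem, every control above can be replaced by a Gamkrelidze control with at most $L+q+2$ atoms per block and the same $J^n$. With this choice, Theorem 6.1 of CCK turns a convergent subsequence of $\{r^n\}$ into piecewise constant classical controls with the same limit.

The integers $k_n$ may grow as slowly as we wish. If $k_n^{4d+4}4^{k_nd/3}\le\log(MN)$, the cost of Step 2 is polynomial in the size of the mesh. The choice $\tau_n=2^{-k_n}$ satisfies the condition on the parameters in iii), whatever the $\varepsilon_n$.

## 6. A lower bound for the cost

Let $\mathcal P_d$ be the class of problems with $\Omega=(0,1)^d$, $U=\{-1,1\}$, $J_0=0$ and
$$y_t-\Delta y=u,\qquad y^0=0,\qquad J_1(r)=\int_Qg(x,t,y)\,dx\,dt\le0.$$
Here $g\ge0$ is of class $C^1$, has Lipschitz constant at most 1, and satisfies $g(x,t,0)\le1$.

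Corollary 5.1 applies to the feasible problems of $\mathcal P_d$, with constants depending only on $d$. All tolerances in Section 4 are at least $P^{-c}$, so for this class the computation can be carried out with rational numbers of polynomial length.

In this section, algorithms are deterministic Turing machines. The function $g$ is given by a program that evaluates it at rational points. Its length is polynomial in $1/\tau$, and its running time is polynomial in $1/\tau$ and the length of its arguments. The output is a blockwise constant relaxed control with rational data.

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ (Impagliazzo et al., 2001).

**THEOREM 6.1** *Assume ETH, and let $d\ge1$ and $0<\theta<d/3$. There is no algorithm which, for every $\tau\in(0,1/2)$ and every feasible problem of $\mathcal P_d$, returns a control with $J_1\le\tau$ in time $O(\exp(\tau^{-\theta}))$.*

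Proof: We use two known results.

(A) There are constants $\gamma,D>0$ and a polynomial time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $m\le s(\log s)^{O(1)}$ clauses, in which each variable occurs at most $D$ times. Satisfiable formulas stay satisfiable. For the image of an unsatisfiable formula, every assignment violates at least $\gamma m$ clauses (Dinur, 2007, with the degree reduction of Papadimitriou and Yannakakis, 1991).

(B) Every permutation of the grid $\{1,\dots,K\}^d$ can be realized in $(2d-1)K$ rounds, each exchanging disjoint pairs of neighbours. The rounds can be found in polynomial time. This follows from the constructions for paths and Cartesian products in Alon et al. (1994).

*A labelling problem.* Take a formula produced by (A), with $m$ large, and let $K=\lceil(3m)^{1/d}\rceil$. Place one token for each occurrence of a variable on a Hamiltonian path of the grid, and dummy tokens on the remaining sites. Initially the tokens of each variable are consecutive. Finally the three tokens of each clause are consecutive. By (B), we pass from the first arrangement to the second in $2dK$ rounds, the first of which is empty.

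Stack copies of the grid as layers $0,\dots,2dK$, with round $j$ leading from layer $j$ to layer $j+1$. Label each vertex by two bits, called its *value* and its *copy*. Impose the following constraints on edges.

- In layer 0, consecutive tokens of one variable have equal values.
- If two sites are exchanged in round $j$, then in layer $j$ the copy of each equals the value of the other.
- The value of a site in layer $j+1$ equals its copy in layer $j$ if it is exchanged in round $j$, and its value in layer $j$ otherwise.
- In the last layer, the copy at the middle site of a clause equals the value at its first site. The two bits at the middle site and the value at the third site satisfy the clause.

If the formula is satisfiable, all constraints can be met. Conversely, each constraint concerns at most three tokens. A labelling that violates $i$ constraints therefore yields, from layer 0, an assignment that violates at most $3Di$ clauses.

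Place $\lfloor K/(2d)\rfloor$ disjoint copies of this system one after another in time, on the integer points of
$$Q'=(0,K+1)^d\times(0,(K+1)^2).$$
Identify the labels with $0,1,2,3$. Each constrained edge $e=[v,v']$ then carries a nonempty relation $R_e\subset\{0,1,2,3\}^2$. In the unsatisfiable case, every labelling violates at least $c^{-1}K^{d+1}$ of these relations.

*Encoding by states.* Write $\xi=(x,t)$ and put
$$b(s)=(1-\tfrac94s^2)_+^3,\qquad\varphi(\xi)=(1+x_1t)\,b(t)\prod_{i=1}^db(x_i),\qquad\varphi_v=\varphi(\cdot-v).$$
For a labelling $\sigma$, let $Y_\sigma=\sum_v\sigma_v\varphi_v$. This function has compact support in $Q'$. Choose an integer $B=B(d)$ that bounds $|Y_\sigma|$ and $|(\partial_t-\Delta)Y_\sigma|$ for all $\sigma$.

Let $O_e$ be the open $\frac14$-neighbourhood of $e$ in the maximum norm. On $O_e$, all the bumps other than $\varphi_v$ and $\varphi_{v'}$ vanish. Let $\chi_e\ge0$ be a piecewise polynomial $C^1$ function with rational coefficients which is positive exactly on $O_e$. We take the same function, up to translation, for parallel edges. With $\rho(s)=s^2/(1+s^2)$, define
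$$G_0(Y)=(|Y|-B)_+\,\rho(|Y|-B),\qquad G_e(\xi,Y)=\chi_e(\xi)\prod_{(a,a')\in R_e}\rho\big(Y-a\varphi_v(\xi)-a'\varphi_{v'}(\xi)\big),$$
and $G=G_0+\sum_eG_e$. The function $G$ is nonnegative and $C^1$. Its Lipschitz constant and $\sup G(\cdot,0)$ are bounded in terms of $d$.

We claim that there is $\kappa=\kappa(d)>0$ with the following property. If $Y$ is continuous on $O_e$, $|(\partial_t-\Delta)Y|\le B$ there, and
$$\int_{O_e}\big(G_0(Y)+G_e(\xi,Y)\big)d\xi<\kappa,\tag{13}$$
then $|Y(v)-a|<\frac12$ and $|Y(v')-a'|<\frac12$ for some $(a,a')\in R_e$.

Suppose that the claim is false. There are finitely many directions and relations, so for one fixed $e$ we have counterexamples $Y_i$ whose integrals tend to zero. Because of $G_0$, they are bounded in $L^1(O_e)$.

Write $Y_i$ as the heat potential of a bounded source supported in $O_e$, plus a caloric function. The heat kernel and its space gradient are locally integrable, so the potentials and their space gradients are bounded and equicontinuous. The caloric parts are bounded in $L^1(O_e)$, hence locally bounded with all their derivatives. A subsequence of $Y_i$ thus converges locally uniformly, together with the space gradients. At each point of $O_e$, the limit $Y$ equals $a\varphi_v+a'\varphi_{v'}$ for some $(a,a')\in R_e$.

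Let $\partial$ be the derivative along $e$ if $e$ is a space edge, and $\partial/\partial x_1$ if it is a time edge. Approach a point of $e$ in the direction of $\partial$. One pair $(a,a')$ occurs infinitely often on the way, so at that point
$$(Y,\partial Y)=a(\varphi_v,\partial\varphi_v)+a'(\varphi_{v'},\partial\varphi_{v'}).$$
Parametrize $e$ by $s\in[0,1]$. The determinant of this system is $b(s)b'(s-1)-b'(s)b(s-1)$ for a space edge and $-b(s)b(s-1)$ for a time edge. It does not vanish for $\frac13<s<\frac23$. The pair $(a,a')$ is therefore continuous, and hence constant, on that interval.

For $0\le s\le\frac13$ we have $\varphi_{v'}=0<\varphi_v$, so $Y/\varphi_v$ is continuous and integer valued. It equals $a$ at $s=\frac13$, whence $Y(v)=a$. Likewise $Y(v')=a'$. This contradicts the choice of the $Y_i$ and proves the claim.

*Scaling.* Let $\delta=1/(K+1)$ and
$$g(x,t,y)=c_d\,\delta^2\,G(x/\delta,\,t/\delta^2,\,By/\delta^2).$$
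For a small rational $c_d>0$, this defines a problem of $\mathcal P_d$. For any relaxed control, the function $Y(x,t)=B\delta^{-2}y(\delta x,\delta^2t)$ satisfies $|(\partial_t-\Delta)Y|\le B$, and
$$J_1=c_d\,\delta^{d+4}\int_{Q'}G(\xi,Y)\,d\xi .$$
Every $Y_\sigma$ arises in this way, because the mean of a relaxed control is an arbitrary measurable function with values in $[-1,1]$.

If the formula is satisfiable, a labelling that meets all constraints gives $J_1=0$, so the problem is feasible. If it is not, take any control and give each vertex $v$ a label nearest to $Y(v)$. Then (13) fails on at least $c^{-1}K^{d+1}$ edges. The sets $O_e$ have bounded overlap, so
$$J_1\ge c^{-1}\delta^{d+4}K^{d+1}\ge4\tau,\qquad\tau:=c'\delta^3,$$
for a suitable rational constant $c'>0$.

Now run the supposed algorithm with this $\tau$ for its allotted time. If it returns a control, evaluate $J_1$ to within $\tau$ by Lemma 3.2. This takes time polynomial in $1/\tau$ and the length of the output. The formula is satisfiable if and only if a control is returned and the computed value is at most $2\tau$. The total time is $s^{O(1)}\exp(cm^{3\theta/d})=2^{o(s)}$, contrary to ETH. ■

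Taking $g$ as the cost integrand gives the same lower bound for finding $\tau$-optimal controls of problems without state constraints.

## 7. Final comments

With a restart at each refinement, the discrete relaxed method needs no assumption on its own multipliers or limits, and for suitable parameters it solves the problem globally. For regular problems, and under ETH, Corollary 5.1 and Theorem 6.1 show that the worst-case cost of accuracy $\tau$ is $\exp(\tau^{-d/3+o(1)})$.

The constants in Section 4 are large, and no claim of practical efficiency is made. The operation count covers the restart, which already delivers the error estimates. It does not cover the Armijo steps, since we assume no modulus of continuity for $f'_y$ and $g'_{my}$. The integrands of Section 6 have uniformly bounded first derivatives only, and a smaller exponent may be attainable when second derivatives are uniformly bounded as well.

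## References

ALON, N., CHUNG, F.R.K. and GRAHAM, R.L. (1994) Routing permutations on graphs via matchings, *SIAM Journal on Discrete Mathematics*, **7**, 513-530.

ARORA, S. (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, *Journal of the ACM*, **45**, 753-782.

BAKER, B.S. (1994) Approximation algorithms for NP-complete problems on planar graphs, *Journal of the ACM*, **41**, 153-180.

BEBENDORF, M. and HACKBUSCH, W. (2003) Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, *Numerische Mathematik*, **95**, 1-28.

DE BERG, M., BODLAENDER, H.L., KISFALUDI-BAK, S., MARX, D. and VAN DER ZANDEN, T.C. (2020) A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs, *SIAM Journal on Computing*, **49**, 1291-1331.

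BOULLÉ, N., KIM, S., SHI, T. and TOWNSEND, A. (2022) Learning Green's functions associated with time-dependent partial differential equations, *Journal of Machine Learning Research*, **23**.

CÁCERES, M., KISFALUDI-BAK, S. and ODAK, S. (2026) Shifting is optimal under Gap-ETH: a lower bound framework for geometric approximation schemes, *ESA 2026*, LIPIcs **388**, article 38.

CHRYSSOVERGHI, I. (2006) Discretization methods for semilinear parabolic optimal control problems, *International Journal of Numerical Analysis and Modeling*, **3**, 437-458.

CHRYSSOVERGHI, I., COLETSOS, J., GEISER, J. and KOKKINIS, B. (2006) *Discretization-optimization methods for nonlinear parabolic relaxed optimal control problems with state constraints*, Preprint, Institut für Mathematik, Humboldt-Universität zu Berlin.

CHRYSSOVERGHI, I., COLETSOS, J. and KOKKINIS, B. (1999) Discrete relaxed method for semilinear parabolic optimal control problems, *Control and Cybernetics*, **28**, 2.

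DAVIES, E.B. (1987) Explicit constants for Gaussian upper bounds on heat kernels, *American Journal of Mathematics*, **109**, 319-333.

DINUR, I. (2007) The PCP theorem by gap amplification, *Journal of the ACM*, **54**, 3, article 12.

GRISVARD, P. (1985) *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston.

HOCHBAUM, D.S. and MAASS, W. (1985) Approximation schemes for covering and packing problems in image processing and VLSI, *Journal of the ACM*, **32**, 130-136.

HOUSKA, B. and CHACHUAT, B. (2019) Global optimization in Hilbert space, *Mathematical Programming*, **173**, 221-249.

IMPAGLIAZZO, R., PATURI, R. and ZANE, F. (2001) Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, **63**, 512-530.

JAGGI, M. (2013) Revisiting Frank-Wolfe: projection-free sparse convex optimization, *Proceedings of the 30th International Conference on Machine Learning*, 427-435.

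KOKKINIS, B. (2019) A relaxation approach to discretization of boundary optimal control problems of semilinear parabolic equations, *International Journal of Numerical Analysis and Modeling*, **16**, 731-744.

LEBARBÉ, C., FLAYAC, É., FOURNIÉ, M., HENRION, D. and KORDA, M. (2026) Concentration of measure-valued solutions for semilinear parabolic equations, arXiv:2605.23678.

LEYFFER, S. and MANNS, P. (2024) McCormick envelopes in mixed-integer PDE-constrained optimization, arXiv:2406.07891.

MARX, D. (2007) On the optimality of planar and geometric approximation schemes, *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 338-348.

PAPADIMITRIOU, C.H. and YANNAKAKIS, M. (1991) Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences*, **43**, 425-440.

POKOTYLO, M. and MANNS, P. (2026) McCormick relaxations for PDE-constrained optimization on multi-dimensional domains, arXiv:2609.08614.

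ROUBÍČEK, T. (1997) *Relaxation in Optimization Theory and Variational Calculus*, Walter de Gruyter, Berlin.

WARGA, J. (1972) *Optimal Control of Differential and Functional Equations*, Academic Press, New York.
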